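\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}
\begin{frontmatter}
\title{A short proof of the Orera--Pe\~na bound for the inverse of Nekrasov matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Orera and Pe\~na bounded the infinity norm of the inverse of a Nekrasov matrix $A$ in terms of two families of scaling matrices. We give a short, self-contained proof of their theorem, for both families and all the parameters they allow. It consists of one identity and the triangle inequality applied to $A^{-1}A=I$. Neither Varah's bound nor the theory of $H$-matrices is used. The same argument yields Kolotilina's bound and, for real Nekrasov matrices with positive diagonal, the Orera--Pe\~na error bound for linear complementarity problems.
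\end{abstract}
\end{frontmatter}

\section{Introduction}

Estimates of $\|A^{-1}\|_\infty$ that can be computed cheaply from the entries of $A$ control condition numbers and errors in linear complementarity problems (LCP). The classical one, due to Varah \cite{Varah}, concerns {\it SDD} matrices, those with $|a_{ii}|>\sum_{j\ne i}|a_{ij}|$ in every row. Estimates for the wider class of Nekrasov matrices appear in \cite{CDDL,K}, and positive diagonal matrices $S$ that turn a Nekrasov matrix $A$ into an SDD matrix $AS$ are studied in \cite{GP,K2}. Orera and Pe\~na \cite{OP}, extending the scaling of \cite{GP}, constructed two families of such matrices. Their main result, Theorem 3.2 of \cite{OP}, attaches a bound for $\|A^{-1}\|_\infty$ to each member of either family.

The only earlier proof of this result that we know is the original one, which has three stages. First, the parameters of $S$ are shown to exist by repeatedly rescaling a trial choice. Second, $AS$ is shown to be SDD by estimates for seven cases of rows, four for one family and three for the other. Third, the dominance margins of $AS$ are computed, and Varah's theorem is applied to the last factor of $A^{-1}=S(AS)^{-1}$.

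In the proof below, a single recursion replaces the rescaling. The seven estimates disappear, because the signs of the margins can be read from their formula. Finally, the factorization and Varah's theorem give way to the triangle inequality for the entries of $A^{-1}A$. No outside result is used, not even the nonsingularity of Nekrasov matrices.

The ingredients have precedents, and what we offer is the shorter route, not a new bound. The margin formula \eqref{identity} occurs in the third stage of the proof in \cite{OP}. Our recursion is adapted from the one for the numbers $z_i(A)$ of \cite{CDDL}. The conclusion of Lemma \ref{triangle} is classical: see Varga \cite{Varga} and Ostrowski's comparison theorem \cite{Ost}. Its proof is a weighted form of the textbook summation argument for column diagonal dominance (cf. Section 4.1 of \cite{GVL}), and inequalities such as \eqref{product} are standard in interval analysis (cf. Section 3.7 of \cite{Neu}).

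Sections 2 and 3 contain the whole proof: the former treats the scaling matrices and the latter the bound. Sections 4 and 5 show that related bounds follow in a few more lines.

Throughout, $A=(a_{ij})_{1\le i,j\le n}$ is a complex matrix and $N:=\{1,\ldots,n\}$. The {\it comparison matrix} $\mathcal{M}(A)$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. Absolute values and inequalities, strict or not, are taken entrywise for vectors and matrices. Empty sums are zero.

\section{Scaling matrices}

A matrix $A$ with nonzero diagonal entries is a {\it Nekrasov matrix} if the numbers
\begin{equation}\label{hs}
h_i(A):=\sum_{j<i}|a_{ij}|\frac{h_j(A)}{|a_{jj}|}+\sum_{j>i}|a_{ij}|,\qquad i\in N,
\end{equation}
satisfy $\Delta_i:=|a_{ii}|-h_i(A)>0$ for all $i$. Given such a matrix and a vector $\epsilon\ge0$, define the column vectors $s,w,p,\beta$ by
\begin{align*}
s_i&:=\frac{h_i(A)+\epsilon_i}{|a_{ii}|}, & w_i&:=\sum_{j<i}|a_{ij}|\frac{\epsilon_j}{|a_{jj}|},\\
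p_i&:=\sum_{j>i}|a_{ij}|(1-s_j), & \beta_i&:=\epsilon_i-w_i+p_i.
\end{align*}
Note that $1-s_j=(\Delta_j-\epsilon_j)/|a_{jj}|$. Let $k\in N$ be the least index such that $a_{kj}=0$ for all $j>k$. We call $\epsilon\ge0$ {\it admissible} if it satisfies one of the following conditions:
\begin{itemize}
\item[(I)] $\epsilon_i>w_i$ for all $i\in N$, and $\epsilon_i\le\Delta_i$ for $i\ge2$;
\item[(II)] $\epsilon_i=0$ for $i<k$, and $w_i<\epsilon_i<\Delta_i$ for $i\ge k$.
\end{itemize}
Since $w_1=0$ and $w\ge0$, these are exactly the parameter ranges of Theorems 2.1 and 2.2 of \cite{OP}, respectively. The next statement contains both of those theorems.

\begin{theorem}\label{scaling}
Let $A$ be a Nekrasov matrix. Each of {\rm (I)} and {\rm (II)} holds for some $\epsilon\ge0$, and every admissible $\epsilon$ satisfies
$$\mathcal{M}(A)s=\beta>0.$$
In particular, $S:={\rm diag}(s_i)_{i=1}^n$ has positive diagonal and $AS$ is SDD.
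\end{theorem}

\begin{proof}
Let $m:=1$ for (I) and $m:=k$ for (II). Given $t>0$, put $\epsilon_i:=0$ for $i<m$ and, successively, $\epsilon_i:=w_i+t$ for $i\ge m$. Each $\epsilon_i$ is a fixed nonnegative multiple of $t$, so for small $t$ we have $\epsilon_i<\Delta_i$ for all $i$. This proves existence.

For any $\epsilon\ge0$, substituting \eqref{hs} into $|a_{ii}|s_i=\epsilon_i+h_i(A)$ gives
\begin{equation}\label{identity}
(\mathcal{M}(A)s)_i=\epsilon_i+\sum_{j<i}|a_{ij}|\Bigl(\frac{h_j(A)}{|a_{jj}|}-s_j\Bigr)+\sum_{j>i}|a_{ij}|(1-s_j)=\beta_i.
\end{equation}
If $\epsilon$ is admissible, then $s_j\le1$ for $j\ge2$. Hence $p\ge0$, and $\beta_i>0$ whenever $\epsilon_i>w_i$. This leaves only $i<k$ in (II). There $\epsilon_i=w_i=0$, every $s_j<1$, and $a_{ij}\ne0$ for some $j>i$, so $\beta_i=p_i>0$. Thus $|a_{ii}|s_i>\sum_{j\ne i}|a_{ij}|s_j\ge0$ for all $i$, which gives the last assertion.
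\end{proof}

\section{Bounding $\|A^{-1}\|_\infty$}

We now estimate the rows of the inverse directly.

\begin{lemma}\label{triangle}
Let $B$ be a complex $n\times n$ matrix and let $u\ge0$ be a vector with $v:=\mathcal{M}(B)u>0$. Then $B$ is nonsingular, $|B^{-1}|v\le u$, and
$$\|B^{-1}\|_\infty\le\frac{\max_{i\in N}u_i}{\min_{i\in N}v_i}.$$
\end{lemma}

\begin{proof}
For a complex row vector $y$, the triangle inequality gives
\begin{equation}\label{product}
(|y|\,\mathcal{M}(B))_j=|y_jb_{jj}|-\sum_{i\ne j}|y_ib_{ij}|\le|(yB)_j|,\qquad j\in N.
\end{equation}
Multiplying by $u_j$ and summing, we get $|y|v\le|yB|u$. So $yB=0$ forces $y=0$, and $B$ is nonsingular. If $y$ is row $r$ of $B^{-1}$, then $yB$ is row $r$ of $I$, and therefore $(\min_iv_i)\sum_j|y_j|\le|y|v\le u_r$.
\end{proof}

The following is Theorem 3.2 of \cite{OP}, together with a componentwise form of it.

\begin{theorem}\label{main}
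Let $A$ be a Nekrasov matrix and let $\epsilon$ be admissible. Then $A$ is nonsingular, $|A^{-1}|\beta\le s$, and
\begin{equation}\label{bound}
\|A^{-1}\|_\infty\le\frac{\max_{i\in N}\left(\frac{h_i(A)+\epsilon_i}{|a_{ii}|}\right)}{\min_{i\in N}(\epsilon_i-w_i+p_i)}.
\end{equation}
\end{theorem}

\begin{proof}
By Theorem \ref{scaling}, Lemma \ref{triangle} applies with $B=A$, $u=s$ and $v=\beta$.
\end{proof}

\section{Related bounds and other norms}

Varah's bound, which is an input in \cite{OP}, is now a special case. If $A$ is SDD, induction in \eqref{hs} gives $h_i(A)\le\sum_{j\ne i}|a_{ij}|$, so $A$ is Nekrasov. The choice $\epsilon_i=\Delta_i$ makes $s_i=1$ and $p_i=0$ for all $i$, and \eqref{identity} becomes
$$\epsilon_i-w_i=|a_{ii}|-\sum_{j\ne i}|a_{ij}|>0.$$
Hence (I) holds, and \eqref{bound} is the reciprocal of the least of these margins.

The recursion used for existence gives Kolotilina's bound \cite{K}.

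\begin{corollary}\label{kol}
Let $A$ be a Nekrasov matrix and let $z_i(A):=1+\sum_{j<i}|a_{ij}|\frac{z_j(A)}{|a_{jj}|}$ for $i\in N$. Then
$$\|A^{-1}\|_\infty\le\max_{i\in N}\frac{z_i(A)}{|a_{ii}|-h_i(A)}.$$
\end{corollary}

\begin{proof}
Take $t:=\min_i\Delta_i/z_i(A)$ and $\epsilon_i:=tz_i(A)$. Then $\epsilon_i=w_i+t\le\Delta_i$, so (I) holds, $s_i\le1$ and $\beta_i\ge t$ for all $i$. By \eqref{bound}, $\|A^{-1}\|_\infty\le1/t$.
\end{proof}

The bounds of Section 4 of \cite{OP} now follow as they do there. The refined bound is Corollary \ref{kol} for $AS$, multiplied by $\|S\|_\infty$. If $A^T$ is Nekrasov, Theorem \ref{main} for $A^T$ bounds $\|A^{-1}\|_1$. If both $A$ and $A^T$ are Nekrasov, the inequality $\|A^{-1}\|_2^2\le\|A^{-1}\|_1\|A^{-1}\|_\infty$ then bounds the least singular value of $A$ from below.

Corollary 3.3 of \cite{OP} replaces the numerator of \eqref{bound} by $1$. This is valid when $\epsilon_1\le\Delta_1$, and so always under (II). It can fail under (I), which puts no upper limit on $\epsilon_1$.

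\begin{example}
For $A={\rm diag}(1/2,1)$, the vector $\epsilon=(1,1)^T$ satisfies {\rm (I)} and gives $s=(2,1)^T$ and $\beta=(1,1)^T$. Since $\|A^{-1}\|_\infty=2$, equality holds in \eqref{bound}, and its numerator cannot be replaced by $1$.
\end{example}

\section{Error bounds for LCP}

Given a real matrix $A$ and a real vector $q$, the LCP asks for $x\ge0$ with $Ax+q\ge0$ and $x^T(Ax+q)=0$. The constant in the error estimate of Chen and Xiang \cite{CX} is the maximum of $\|(I-D+DA)^{-1}\|_\infty$ over $D={\rm diag}(d_i)_{i=1}^n$ with $d\in[0,1]^n$. Lemma \ref{triangle} also bounds this constant.

\begin{theorem}\label{lcp}
Let $A$ be a real Nekrasov matrix with positive diagonal entries and let $\epsilon$ be admissible. Then
$$\max_{d\in[0,1]^n}\|(I-D+DA)^{-1}\|_\infty\le\frac{\max_{i\in N}s_i}{\min_{i\in N}\min\{s_i,\beta_i\}}.$$
\end{theorem}

\begin{proof}
The matrix $B:=I-D+DA$ has $\mathcal{M}(B)=I-D+D\mathcal{M}(A)$. By Theorem \ref{scaling},
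$$(\mathcal{M}(B)s)_i=(1-d_i)s_i+d_i\beta_i\ge\min\{s_i,\beta_i\}>0.$$
Apply Lemma \ref{triangle} with $u=s$.
\end{proof}

This is the $H$-matrix bound of Garc\'ia-Esnaola and Pe\~na \cite{GP2} for the scaling $S$. Under (II) its numerator is less than $1$, which gives Theorem 5.2 of \cite{OP}.

\end{document}
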